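# On the number of outliers that all sum-of-norms estimators can correct

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parameter matrix is estimated from $N$ observations with $n$ regressors by minimizing the sum of the norms of the residuals. Some of the outputs are arbitrarily corrupted. Bako gave a bound on the number of correctable outliers which holds for every norm and every number of outputs. We determine how large a guarantee of this kind can be when the regressors may be chosen freely and $N$ is nearly linear in $n$. If $n\to\infty$, $N/n\to\infty$ and $N=n^{1+o(1)}$, the optimal proportion of outliers tends to
$$\rho=1-\exp\big(-\operatorname{erf}^{-1}(1/2)^2\big)\approx0.2035 .$$
This is strictly less than the proportion $0.239$ that Gaussian regressors achieve for a single output. The upper bound holds for every regressor matrix, and uses the maximum norm with $N$ outputs. Conversely, for each proportion below $\rho$, we construct a matrix with $O(n)$ columns on which all sum-of-norms estimators correct that proportion and remain stable under dense noise.

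## I. Introduction

Data collected for system identification often contain a few gross errors. A common remedy is to fit the model by minimizing a sum of unsquared residual norms. For a system with several outputs the user must then select a norm, and this choice may be made long after the experiment. It is therefore useful to have guarantees that depend on the regressors alone.

Bako [1] obtained such a guarantee for a whole class of estimators. In this paper we ask how far it can be improved, allowing both a better analysis and a better choice of regressors. We give the exact asymptotic answer when the number of samples per regressor tends to infinity more slowly than every power of the number of regressors.

## II. The robust regression problem

Consider data obeying
$$Y=A^oX+E+F. \tag{1}$$
Here $X=[x_1\ \cdots\ x_N]\in\mathbb R^{n\times N}$ has rank $n$, the matrix $A^o\in\mathbb R^{m\times n}$ is unknown, and $E$ is a dense noise. The nonzero columns of $F$, called outliers, are arbitrary. Each norm $\|\cdot\|$ on $\mathbb R^m$ defines an estimator
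$$\Psi(Y,X)=\arg\min_A\varphi(Y-AX),\qquad \varphi(B)=\sum_t\|b_t\|. \tag{2}$$
These are the estimators of [1] whose loss function is a norm.

**Problem.** Find the largest number of outliers that one matrix $X$ allows all the estimators (2) to correct, for all $m$. No structure, such as a Hankel structure, is imposed on $X$.

**Relevant prior works.** The breakdown of least absolute deviation (LAD) regression with fixed regressors is a classical subject [2]. Dwork, McSherry and Talwar [3] showed that, with $N=O(n)$ Gaussian regressors, LAD corrects any fixed proportion of outliers below a sharp threshold $0.239\ldots$; see also [4]. Scalar recovery conditions carry over to sums of Euclidean norms [5].

The computable bound of [1] covers all norms, but it never exceeds $N/(2\sqrt n)$ (Proposition 1). The null space property of expanders, due to Berinde et al. [6], can be proved with the triangle inequality alone. It therefore yields some positive proportion for all norms, though it does not identify the best one. A block-sparse version appears in [7].

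Our construction borrows two further ideas. One is the use of stable variables in embeddings of linear dimension [8]. The other is the amplification of a code by taking sums over the faces of a high-dimensional expander [9].

**Contributions.** Theorem 1 bounds the norm-independent threshold of every regressor matrix in terms of the growth exponent of $N$. For $N=n^{1+o(1)}$ the bound is $(\rho+o(1))N$. Theorem 3 attains $(\rho-h)N$ with $N=O_h(n)$. It rests on an inequality for norms of symmetric stable vectors with index close to $2$ (Theorem 2). To our knowledge these three results are new.

**Outline.** Section III defines the threshold and states the tools we cite. Section IV proves the bounds. Section V draws consequences, Section VI gives numerical values and Section VII concludes.

**Notations.** $X_I$ consists of the columns of $X$ indexed by $I$, and $a_+=\max(a,0)$. For a standard Gaussian $g$, we write $\Phi(s)=\mathbb P(|g|\le s)$ and $\bar\Phi=1-\Phi$. All normed spaces are finite-dimensional.

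## III. A norm-independent threshold

Let $\pi_\varphi(X)$ be the largest $d$ such that
$$\varphi(\Lambda X_I)<\tfrac12\varphi(\Lambda X)\qquad\text{for all }\Lambda\ne0\text{ and }|I|\le d. \tag{3}$$
By [1, Theorem 1], this is the largest number of outliers that (2) always corrects when $E=0$. Define
$$\pi_*(X)=\min_{m,\ \|\cdot\|}\pi_\varphi(X),\qquad \Pi(n,N)=\max_X\pi_*(X).$$

Suppose that each $x_k$ is a linear combination of the other columns. Let $\xi(X)$ be the least number such that all these combinations can be chosen with coefficients in $[-\xi(X),\xi(X)]$. Theorem 2 of [1] states that $\pi_*(X)\ge d$ for every integer $d<T(\xi(X))=\frac12(1+1/\xi(X))$. A standard eigenvalue argument limits this guarantee.

**Proposition 1.** *Whenever $\xi(X)$ is defined, $T(\xi(X))\le N/(2\sqrt n)$.*

*Proof.* Add $\xi x_k$ to both sides of the representation of $x_k$ and divide by $1+\xi$. This gives $X=XH$, where the entries of $H$ have modulus at most $1/(2T)$. The eigenvalue $1$ of $H$ has multiplicity at least $n$. Hence $n\le\|H\|_F^2\le N^2/(2T)^2$. ∎

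For $\alpha>1$, define $u_\alpha$ and $\rho_\alpha$ by
$$\int_0^{u_\alpha}x^{-1/\alpha}e^{-x}\,dx=\tfrac12\Gamma(1-1/\alpha),\qquad \rho_\alpha=1-e^{-u_\alpha}.$$
Thus the top fraction $\rho_\alpha$ of the Fréchet distribution $e^{-s^{-\alpha}}$ carries half of its mean. The number $\rho_\alpha$ is continuous in $\alpha$. We abbreviate $u=u_2\approx0.22747$ and $\rho=\rho_2\approx0.20345$, so that $\operatorname{erf}(\sqrt u)=1/2$.

We use the following published results.

**F1 (Lewis position [10]).** If $X$ has rank $n$, there is an invertible $R$ such that $Rx_t=\lambda_tw_t$, with $\lambda_t\ge0$, $\|w_t\|_2=1$ and $\sum_t\lambda_tw_tw_t^\top=I_n$.

**F2 (Poincaré inequality and Mecke formula [11]).** A square-integrable function of a Poisson process $\eta$ with $\sigma$-finite intensity satisfies
$$\operatorname{Var}U(\eta)\le\mathbb E\sum_{\omega\in\eta}\big(U(\eta)-U(\eta\setminus\omega)\big)^2.$$

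**F3 (Prékopa's theorem [12]).** Integrating a log-concave function over some of its variables gives a log-concave function.

**F4 (S-inequality [13]).** Let $G$ be a centered Gaussian vector and $K$ a symmetric convex set with $\mathbb P(G\in K)=\Phi(w)$. Then $\mathbb P(G\in sK)\ge\Phi(sw)$ for $s\ge1$. The inequality is reversed for $0<s\le1$.

**F5 (High-dimensional expanders [14], [15]).** For each $D\ge3$ there is $C_D$ with the following property. For every $n$ there are a multiple $M\ge2n$ of $D$ and a family $\Sigma$ of at most $C_Dn$ subsets of $\{1,\dots,M\}$, each of size $D$, such that a uniform $\sigma\in\Sigma$ contains each vertex with probability $D/M$, and every set function $U$ satisfies
$$\operatorname{Var}U(\sigma)\le2\,\mathbb E\sum_{v\in\sigma}\big(U(\sigma)-U(\sigma\setminus v)\big)^2. \tag{4}$$

To obtain this form of F5, take the top faces of the coset complex of $\mathrm{SL}_D(\mathbb F_p[x]/x^s)$ from [14]. Its $D$ defining subgroups differ by permutations of coordinates, and their common order is bounded independently of $s$. The group is transitive on each of the $D$ vertex types, which gives the probability $D/M$. Its order grows geometrically with $s$, which gives the size bound. The links have second eigenvalue at most $1/(\sqrt p-D+2)$, which is at most $D^{-2}$ for a large prime $p$. By [15], the down-up walk on $\Sigma$ then has spectral gap at least $1/(2D)$. This implies (4).

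## IV. Bounds on the threshold

### A. An upper bound for all regressor matrices

**Theorem 1.** *For $\alpha>2$ and $h>0$ there is $c>0$ such that every rank-$n$ matrix $X\in\mathbb R^{n\times N}$ with $N\le c\,n^{\alpha/2}$ satisfies*
$$\pi_\varphi(X)<(\rho_\alpha+h)N,$$
*where $m=N$ and $\varphi(B)=\sum_t\|b_t\|_\infty$.*

The idea is to sample the rows of $\Lambda$ from the regressors themselves. The outcome at a given sampling rate depends on $X$, but a suitable average over all rates does not.

*Proof.* Condition (3) is invariant under $X\mapsto RX$, so we may assume $x_t=\lambda_tw_t$ as in F1. Then $\sum_t\lambda_t=n$, and the Cauchy–Schwarz inequality gives
$$\sum_t|w^\top x_t|\le\sqrt n\qquad\text{whenever }\|w\|_2=1. \tag{5}$$
Choose $v>u_\alpha$ with $1-e^{-v}\le\rho_\alpha+h/2$, and define $\delta>0$ by
$$\int_0^vx^{-1/\alpha}e^{-x}dx=(\tfrac12+2\delta)\Gamma(1-1/\alpha).$$

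*Step 1: a random pair $(\Lambda,I)$.* Cut $[0,1]$ into intervals of lengths $\lambda_i/n$. Put $a_t(\omega)=|w_i^\top x_t|$ for $\omega$ in the $i$th interval. Sorting the intervals gives $a_t=q_t\circ r_t$, where $r_t:[0,1]\to[0,1]$ preserves Lebesgue measure and $q_t$ is nonincreasing. Extend $q_t$ by zero on $(1,\infty]$.

Let $\eta$ be a Poisson process of rate $\theta$ on $[0,1]$. Let the $i$th row of $\Lambda$ be $w_i^\top$ if $\eta$ meets the $i$th interval, and zero otherwise. Set $R_t=\min_{\omega\in\eta}r_t(\omega)$, with $R_t=\infty$ if $\eta$ is empty. Then $\|\Lambda x_t\|_\infty=q_t(R_t)$. Define
$$I=\{t:R_t\le v/\theta\},\qquad U=\varphi(\Lambda X_I),\qquad W=\varphi(\Lambda X).$$
Since $R_t$ has density $\theta e^{-\theta r}$ on $[0,1]$, we have $\mathbb E|I|\le(\rho_\alpha+h/2)N$ and
$$\mathbb EU=\sum_t\int_0^vq_t(x/\theta)e^{-x}dx,\qquad \mathbb EW=\sum_t\int_0^\infty q_t(x/\theta)e^{-x}dx.$$

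*Step 2: averaging over the rate.* Let $d\nu=\theta^{-1-1/\alpha}d\theta$ on $(0,\infty)$. A change of variables gives
$$\int q_t(x/\theta)\,d\nu=x^{-1/\alpha}\int_0^1r^{1/\alpha-1}q_t(r)\,dr.$$
Hence $J=\int\mathbb EW\,d\nu$ is finite and
$$\int\mathbb EU\,d\nu=(\tfrac12+2\delta)J. \tag{6}$$

*Step 3: choosing the rate.* The indices with $\lambda_t\ge n/(2N)$ have total weight at least $n/2$. If $\theta\ge2N$, each of their intervals is hit with probability at least $1/2$, and then $\|\Lambda x_t\|_\infty\ge\lambda_t$. So $\mathbb EW\ge n/4$ for these rates, and $J\ge\frac n4(2N)^{-1/\alpha}$.

By (5), $\mathbb EW\le\theta\sqrt n$ for all $\theta$. Fix $K>0$. The rates at which $\mathbb EW\le K\sqrt n$ contribute at most $\sqrt n\int\min(\theta,K)\,d\nu$ to $J$. This last integral is finite, so the contribution is at most $\delta J$ when $c$ is small enough in terms of $\alpha,\delta,K$. Since $U\le W$, (6) now provides a rate for which
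$$\mathbb EW>K\sqrt n,\qquad \mathbb EU\ge(\tfrac12+\delta)\mathbb EW.$$

*Step 4: concentration.* Both $U$ and $W$ have the form $\sum_t\max_{\omega\in\eta}b_t(\omega)$ with $0\le b_t\le a_t$. For $U$, take $b_t=a_t\mathbf 1\{r_t\le v/\theta\}$. Deleting one point lowers such a sum by at most $\sqrt n$, by (5). The decrements over all points add up to at most the sum itself. By F2, both variances are at most $\sqrt n\,\mathbb EW$. The inequalities of Chebyshev and Markov give
$$\mathbb P(2U\le W)\le\frac9{4\delta^2K},\qquad \mathbb P\big(|I|>(\rho_\alpha+h)N\big)\le\frac{\rho_\alpha+h/2}{\rho_\alpha+h}.$$
For $K$ large in terms of $\alpha$ and $h$, these probabilities sum to less than one. Some outcome then violates (3) with $|I|\le(\rho_\alpha+h)N$. ∎

### B. Norms of stable vectors

For an integrable random variable $Z\ge0$ and $0<q\le1$, put
$$L_q(Z)=\min_{\tau\ge0}\big[q\tau+\mathbb E(Z-\tau)_+\big].$$
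This is the integral over $[0,q]$ of the decreasing rearrangement of $Z$. It is concave in $q$, with $L_0=0$ and $L_1=\mathbb EZ$, and it is $1$-Lipschitz in $Z$ for the $L^1$ distance. Also $\mathbb E[Z\mathbf 1_{\mathcal A}]\le L_q(Z)$ whenever $\mathbb P(\mathcal A)\le q$.

The first two lemmas serve to remove a conditioning. The first is a version of the familiar self-bounding argument.

**Lemma 1.** *Let $S=S_0+S_1+\cdots$ be an $L^1$-convergent sum of independent centered vectors, and let $\tau\ge0$. Put $\Theta=\mathbb E\max(\|S\|,\tau)$ and $\Theta_i=\mathbb E\max(\|S-S_i\|,\tau)$. Then*
$$\sum_{i\ge1}(\Theta-\Theta_i)\le\mathbb E\|S\|,\qquad \sum_{i\ge1}\big(\sqrt\Theta-\sqrt{\Theta_i}\big)^2\le\sup_{i\ge1}\mathbb E\|S_i\|.$$

*Proof.* Jensen's inequality and the triangle inequality give $0\le\Theta-\Theta_i\le\mathbb E\|S_i\|$. Let $f$ be a subgradient of $\max(\|\cdot\|,\tau)$ at $S$. Its dual norm is at most one, and $\Theta-\Theta_i\le\mathbb Ef(S_i)$. The sum over a finite set of indices is thus at most $\mathbb E\|\sum S_i\|\le\mathbb E\|S\|$. The second claim follows from $(\sqrt\Theta-\sqrt{\Theta_i})^2\le(\Theta-\Theta_i)^2/\Theta$ and $\mathbb E\|S\|\le\Theta$. ∎

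**Lemma 2.** *Let $Z\ge0$ have mean $\mu>0$, and put $\Theta_\tau=\mathbb E[\max(Z,\tau)\mid\eta]$ for some random element $\eta$. Suppose that $\operatorname{Var}\sqrt{\Theta_\tau}\le\delta\mu$ for all $\tau\ge0$, where $0<\delta\le1$. Then, for $1/5\le q\le1$,*
$$L_q(Z)\le\mathbb E\,L_q(Z\mid\eta)+44\,\delta^{1/4}\mu.$$

*Proof.* We have $L_q(Z\mid\eta)=\min_\tau[\Theta_\tau-(1-q)\tau]$. For $\tau\ge5\mu$ the bracket is at least $q\tau\ge\mu\ge L_q(Z)$. Hence
$$L_q(Z\mid\eta)\ge L_q(Z)-\sup_{\tau\le5\mu}|\Theta_\tau-\mathbb E\Theta_\tau|.$$
For $\tau\le5\mu$, comparison with an independent copy and the Cauchy–Schwarz inequality give
$$\mathbb E|\Theta_\tau-\mathbb E\Theta_\tau|\le\big(8\,\mathbb E\Theta_\tau\operatorname{Var}\sqrt{\Theta_\tau}\big)^{1/2}\le7\sqrt\delta\,\mu.$$
Sum this over a grid of spacing $\delta^{1/4}\mu$, which has at most $6\delta^{-1/4}$ points, and use that $\Theta_\tau$ is $1$-Lipschitz in $\tau$. ∎

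The next lemma will show that adding a Gaussian component cannot produce a case worse than the Fréchet distribution.

**Lemma 3.** *Let $G$ be a centered Gaussian vector, and let $V$ be an even convex function with values in $[0,\infty]$ such that*
$$\mathbb P(V(G)<u)\le\Phi(1)\le\mathbb P(V(G)\le u). \tag{7}$$
*Then $Q(s)=\mathbb E\exp(-s^{-2}V(G/s))$ is nondecreasing, and*
$$\int_0^1Q(s)\,ds+\int_1^\infty(1-Q(s))\,ds\le1-2\rho. \tag{8}$$

*Proof.* Monotonicity holds because $V$ is nondecreasing along rays. Let $Q_0(s)=e^{-u/s^2}$. Integration by parts and $\operatorname{erf}(\sqrt u)=1/2$ give
$$m_0:=\int_0^1Q_0=1-\rho-\tfrac12\sqrt{\pi u},\qquad \int_1^\infty(1-Q_0)=\tfrac12\sqrt{\pi u}-\rho.$$
So $Q_0$ achieves equality in (8). Put $\chi(s)=1$ for $s<1$ and $\chi(s)=-1$ for $s>1$. We must prove $\int_0^\infty\chi(Q-Q_0)\le0$.

Let $K_r=\{V\le r\}$ and $k_r(s)=s^{-2}e^{-r/s^2}$. Then
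$$Q(s)-Q_0(s)=\int_0^uk_r(s)\,\mathbb P(G\in sK_r)\,dr-\int_u^\infty k_r(s)\,\mathbb P(G\notin sK_r)\,dr.$$
Define $w_r\in[0,\infty]$ by $\mathbb P(G\in K_r)=\Phi(w_r)$. It is nondecreasing in $r$. By (7), $w_r\le1$ for $r<u$ and $w_r\ge1$ for $r>u$.

The variable $\log|g|$ has a log-concave density, so $\log\Phi(e^x)$ and $\log\bar\Phi(e^x)$ are concave. Together with F4, this gives
$$\chi(s)\mathbb P(G\in sK_r)\le\chi(s)\Phi(sw_r)\le\chi(s)\Phi(s)\frac{\Phi(w_r)}{\Phi(1)}\qquad(r<u),$$
$$\chi(s)\mathbb P(G\notin sK_r)\ge\chi(s)\bar\Phi(sw_r)\ge\chi(s)\bar\Phi(s)\frac{\bar\Phi(w_r)}{\bar\Phi(1)}\qquad(r>u).$$
With $J_1(r)=\int_0^\infty\chi k_r\Phi\,ds$ and $J_2(r)=-\int_0^\infty\chi k_r\bar\Phi\,ds$, we obtain
$$\int_0^\infty\chi(Q-Q_0)\le\int_0^u\frac{\Phi(w_r)}{\Phi(1)}J_1(r)\,dr+\int_u^\infty\frac{\bar\Phi(w_r)}{\bar\Phi(1)}J_2(r)\,dr. \tag{9}$$

For each $s$, the function $e^r\chi(s)k_r(s)$ is nonincreasing in $r$. So $J_1$ can change sign only from positive to negative, and its weight in (9) is nondecreasing. Likewise $J_2$ can change sign only from negative to positive, and its weight is nonincreasing. Replacing a weight by its value at the sign change can only increase the integral. It therefore suffices to show that $\int_0^uJ_1<0$ and $\int_u^\infty J_2<0$.

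Write $E_1$ for the exponential integral. To five decimals, $m_0=0.37387$ and
$$m_1:=\int_0^1sQ_0\,ds=\tfrac12\big(e^{-u}-uE_1(u)\big)=0.27104,$$
$$\int_1^\infty(1-Q_0)=0.21922,\qquad\int_1^\infty\bar\Phi=\sqrt{2/(\pi e)}-\bar\Phi(1)=0.16663.$$
On $[0,1]$ we apply Jensen's inequality to the concave function $\Phi$. On $[1,\infty)$ we use $0\le1-Q_0\le\rho$. This yields
$$\int_0^uJ_1=\int_0^\infty\chi\,\Phi\,(1-Q_0)\le(1-m_0)\,\Phi\Big(\frac{1/2-m_1}{1-m_0}\Big)-\int_1^\infty(1-Q_0)+\rho\int_1^\infty\bar\Phi<0.179-0.185,$$
$$\int_u^\infty J_2=-\int_0^\infty\chi\,\bar\Phi\,Q_0\le\int_1^\infty\bar\Phi-m_0\,\bar\Phi(m_1/m_0)<0.167-0.175.$$
Both bounds are negative. ∎

For $1<\alpha<2$, let $\zeta,\zeta_1,\zeta_2,\dots$ be independent symmetric stable variables with characteristic function $\exp(-2^{-\alpha/2}\Gamma(1-\alpha/2)|s|^\alpha)$. With this normalization,
$$\kappa_\alpha:=\mathbb E|\zeta|=\tfrac{\sqrt2}\pi\,\Gamma(1-1/\alpha)\,\Gamma(1-\alpha/2)^{1/\alpha}\longrightarrow\infty\qquad(\alpha\uparrow2).$$

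Let $S=\sum_j\zeta_jz_j$ be a finite sum with $\sum_j\|z_j\|^\alpha=1$. Comparing characteristic functions gives the classical series representation [16]
$$S\overset{d}{=}\sum_ic_iw_i,\qquad w_i=g_iv_i. \tag{10}$$
Here $c_1>c_2>\cdots$ form a Poisson process of intensity $\alpha c^{-\alpha-1}dc$, the $g_i$ are standard Gaussian, and $v_i=z_j/\|z_j\|$ with probability $\|z_j\|^\alpha$. The process and all the $g_i,v_i$ are independent. The series converges in $L^1$.

By Jensen's inequality, $\mathbb E\|S\|\ge\mathbb E\,c_1|g_1|=\Gamma(1-1/\alpha)\sqrt{2/\pi}\ge1$. By homogeneity, every finite family therefore satisfies
$$\mathbb E\Big\|\sum_j\zeta_jz_j\Big\|\ge\Big(\sum_j\|z_j\|^\alpha\Big)^{1/\alpha}. \tag{11}$$

**Theorem 2.** *For every $h>0$ there is $\alpha_0\in(1,2)$ such that, for $\alpha_0\le\alpha<2$ and every finite family $(z_j)$ in any normed space, $S=\sum_j\zeta_jz_j$ satisfies*
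$$L_\rho(\|S\|)\le(\tfrac12+h)\,\mathbb E\|S\|.$$

The small terms of (10) form a conditionally Gaussian vector. The proof shows that, for $\alpha$ near $2$, the norm is almost monotone in the large terms. This produces the convexity needed in Lemma 3.

*Proof.* Use (10), and put $Z=\|S\|$ and $\mu=\mathbb EZ\ge1$. Fix an integer $k\ge400$, let $\varepsilon=1/k$, and assume $\alpha\ge3/2$. Every functional $f$ of dual norm at most one satisfies
$$\mathbb E|f(w_i)|\le\Big(\sum_j|f(z_j)|^\alpha\Big)^{1/\alpha}=\frac{\mathbb E|f(S)|}{\kappa_\alpha}\le\frac\mu{\kappa_\alpha}. \tag{12}$$

*Step 1: separating small and large terms.* Put $b_0=\varepsilon$ and $b_{j+1}=\varepsilon^3b_j^2$. The parts of (10) with $c_i\in[b_{j+1},b_j)$, $0\le j<k$, are independent. By Lemma 1 with $\tau=0$, one of them, say $S'$ with range $[a,b)$, satisfies
$$\mathbb E\|S-S'\|\ge(1-\varepsilon)\mu. \tag{13}$$
Let $G=\sum_{c_i<a}c_iw_i$ and $\eta=\{(c_i,v_i):c_i<a\}$. Given $\eta$, the vector $G$ is a nonzero centered Gaussian vector. The terms with $c_i\ge a$ are independent of $(\eta,G)$.

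*Step 2: a monotone approximation.* Let $\mathcal N=\{i:c_i\ge a\}$ and
$$Z^+=\max_{\theta\in[0,1]^{\mathcal N}}\Big\|G+\sum_{i\in\mathcal N}\theta_ic_iw_i\Big\|.$$
For $B\subset\mathcal N$, let $f_B$ be a norming functional of $G+\sum_{i\in B}c_iw_i$, chosen as a measurable function of that vector. The maximum is attained at a vertex of the cube, so
$$0\le Z^+-Z\le\sum_{B\subset\mathcal N}\ \sum_{i\in\mathcal N\setminus B}c_i|f_B(w_i)|.$$
Given $(c_i)$, each $w_i$ in this sum is independent of its $f_B$. By (12) and the Mecke formula,
$$\mathbb E(Z^+-Z)\le\frac\mu{\kappa_\alpha}\mathbb E\Big[2^{|\mathcal N|}\sum_{i\in\mathcal N}c_i\Big]=\frac\mu{\kappa_\alpha}\cdot\frac{2\alpha}{\alpha-1}a^{1-\alpha}e^{a^{-\alpha}}.$$
Since $a\ge b_k$, this is at most $\varepsilon\mu$ once $\alpha$ is close enough to $2$, depending only on $\varepsilon$. We also require $(2-\alpha)\log k\le\varepsilon^2$.

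Put $\ell=a/\varepsilon$. For $s\in[\varepsilon,k]$ we have $a\le s\ell\le\varepsilon b^2$. Define
$$\bar Z_s=\max_{\theta\in[0,1]^{\mathcal N}}\Big\|G+\sum_{i\in\mathcal N}\theta_i(c_i-s\ell)_+w_i\Big\|.$$
Then $\bar Z_k\le\bar Z_s\le Z^+$. Taking $\theta_i=\mathbf 1\{c_i\ge b\}$ and using (13) gives
$$\mathbb E\bar Z_k\ge(1-\varepsilon)\mu-\varepsilon b^{2-\alpha}\ge(1-2\varepsilon)\mu.$$

Next replace $g_i$ by a finite-valued odd function $\hat g_i$ of it, accurate enough that $\mathbb E\sum_{i\in\mathcal N}c_i|g_i-\hat g_i|\le\varepsilon$. Let $Z_s$ be $\bar Z_s$ with $\hat w_i=\hat g_iv_i$ in place of $w_i$, leaving $G$ unchanged. Then $Z_s$ is nonincreasing in $s$. With
$$\Delta=(Z^+-\bar Z_k)+(Z^+-Z)+\sum_{i\in\mathcal N}c_i|g_i-\hat g_i|,$$
we have
$$|Z_s-Z|\le\Delta\quad(\varepsilon\le s\le k),\qquad\mathbb E\Delta\le5\varepsilon\mu. \tag{14}$$

*Step 3: log-concavity.* For a deterministic vector $y$ and $\lambda>0$, let
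$$H_\tau(y,\lambda)=\mathbb P\Big(\max_{0\le\theta_i\le1}\Big\|y+\sum_i\theta_i(\lambda^{1/\alpha}c_i-\ell)_+\hat w_i\Big\|\le\tau\Big).$$
This function is even in $y$.

Group the terms according to the finitely many values of $\hat w_i$. In a group of probability $p$, the numbers $c_i$ are $(r_j/p)^{-1/\alpha}$, where $r_1<r_2<\cdots$ are the arrival times of a unit-rate Poisson process. Different groups are independent, and each finite initial segment of arrival times has a log-concave density.

The maximum in the definition of $H$ is jointly convex in $y$ and the nonnegative coefficients, and is nondecreasing in each coefficient. For $\lambda=1$, each coefficient is a convex function of its arrival time. The event therefore has the form $\mathcal M(y,r/\lambda)\le\tau$ with $\mathcal M$ convex. It is a convex condition on $(y,\tau,r)$ for fixed $\lambda$, and on $(\lambda,r)$ for fixed $(y,\tau)$.

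Apply F3 to finite initial segments and pass to the limit. This is valid because almost surely only finitely many coefficients are nonzero. We conclude that $H$ is log-concave in $(y,\tau)$, and separately in $\lambda$.

If $\|y\|>\tau$, then $H_\tau(y,\lambda)=0$. Otherwise it is positive and tends to $1$ as $\lambda\downarrow0$. Log-concavity in $\lambda$ thus gives
$$H_\tau(y,\lambda)\ge H_\tau(y,1)^\lambda\quad(\lambda\le1),\qquad H_\tau(y,\lambda)\le H_\tau(y,1)^\lambda\quad(\lambda\ge1). \tag{15}$$
Inequalities of this form go back to reliability theory [17].

*Step 4: choosing the level.* Let $\beta(y)=\min\{\tau:H_\tau(y,1)\ge e^{-u}\}$, which is at least $\|y\|$. Given $\eta$, let $\tau=\tau(\eta)>0$ be the smallest $\Phi(1)$-quantile of $\beta(G)$. Put $V=-\log H_\tau(\cdot,1)$, an even convex function.

We have $V(y)\le u$ exactly when $\beta(y)\le\tau$. By log-concavity, $H$ is continuous in the level on $(\|y\|,\infty)$. Hence $V(y)<u$ and $\|y\|\ne\tau$ imply $\beta(y)<\tau$. Since $\mathbb P(\|G\|=\tau\mid\eta)=0$, condition (7) holds given $\eta$. Let $Q$ be the corresponding function of Lemma 3.

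For $s\in[\varepsilon,k]$ we have $s\ell\ge a$, and therefore
$$\mathbb P(Z_s\le s\tau\mid\eta)=\mathbb E\big[H_\tau(G/s,s^{-\alpha})\mid\eta\big].$$
Also $|e^{-s^{-\alpha}V}-e^{-s^{-2}V}|\le(2-\alpha)|\log s|\le\varepsilon^2$. By (15),
$$\begin{aligned}\mathbb P(Z_s\le s\tau\mid\eta)&\le Q(s)+\varepsilon^2&&(\varepsilon\le s\le1),\\ \mathbb P(Z_s>s\tau\mid\eta)&\le1-Q(s)+\varepsilon^2&&(1\le s\le k).\end{aligned} \tag{16}$$

*Step 5: the conditional bound.* Let $\mathcal A=\{Z_k>k\tau\}$. By (14),
$$|Z-\tau|\le(\tau-Z_\varepsilon)_++(Z_k-\tau)_+\mathbf 1_{\mathcal A^c}+2\Delta+Z\mathbf 1_{\mathcal A}.$$
Since $Z_\varepsilon\ge Z_s\ge Z_k$, (16) and (8) bound the conditional mean of the first two terms by
$$\tau\Big[\varepsilon+\int_\varepsilon^1(Q+\varepsilon^2)+\int_1^k(1-Q+\varepsilon^2)\Big]\le(1-2\rho+2\varepsilon)\tau.$$
Insert this $\tau$ in the definition of $L_{\rho-\varepsilon}$ and use $2(Z-\tau)_+=|Z-\tau|+Z-\tau$. The multiples of $\tau$ cancel, leaving
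$$\mathbb E\,L_{\rho-\varepsilon}(Z\mid\eta)\le\tfrac12\mu+5\varepsilon\mu+\tfrac12\mathbb E[Z\mathbf 1_{\mathcal A}]. \tag{17}$$

Lemma 3 gives $(k-1)(1-Q(k))\le0.6$, so $\mathbb P(\mathcal A)\le1/k$ by (16). Take $k$ independent copies $(S^{(j)},\mathcal A^{(j)})$ and consider the outcomes in which exactly one $\mathcal A^{(j)}$ occurs. Then
$$\frac ke\,\mathbb E[Z\mathbf 1_{\mathcal A}]\le\mathbb E\max_j\|S^{(j)}\|\le\mathbb E\Big\|\sum_jS^{(j)}\Big\|=k^{1/\alpha}\mu.$$
The middle inequality follows by inserting random signs and applying Jensen's inequality. Hence $\mathbb E[Z\mathbf 1_{\mathcal A}]\le e\,\varepsilon^{1/3}\mu$.

*Step 6: removing the conditioning.* Apply Lemma 1 given $\eta$, with $S_0$ the sum of the terms with $c_i\ge a$. Together with F2, it shows that the hypothesis of Lemma 2 holds with $\delta=\varepsilon$, because the variances are at most $a\le\varepsilon\mu$. By (17),
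$$L_{\rho-\varepsilon}(Z)\le\big(\tfrac12+5\varepsilon+2\varepsilon^{1/3}+44\varepsilon^{1/4}\big)\mu.$$
Finally $L_\rho\le\frac\rho{\rho-\varepsilon}L_{\rho-\varepsilon}$ by concavity. Taking $k$ large in terms of $h$ completes the proof. ∎

### C. Regressors attaining the bound

A direct discretization of a stable vector in $\mathbb R^n$ would require exponentially many columns. We will instead form stable combinations of only $D$ vectors at a time. These vectors come from the next lemma, whose proof is the argument of [6] written for an arbitrary seminorm.

**Lemma 4.** *Let $\gamma=8\sqrt{\log(5D)/D}\le1/4$ and $M=kD\ge2n$, with $k$ an integer. There are $z_1,\dots,z_M$ spanning $\mathbb R^n$ such that, for every seminorm, the $k$ largest of the numbers $\|z_v\|$ sum to at most $4\gamma\sum_v\|z_v\|$.*

*Proof.* Put $d=\lceil\log(5D)/\gamma\rceil$ and $b=\lceil2e^2k/\gamma\rceil$. Then $db\le32k\log(5D)/\gamma^2=M/2$. Form a binary matrix with $M$ columns and $d$ blocks of $b$ rows. In each column and each block, place a single one at an independent uniform position.

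Reveal the $dj$ ones of a set of $j\le2k$ columns successively. Each falls in an already used row with probability at most $j/b$. By the Chernoff bound, the probability that some such set has at least $\gamma dj$ repetitions is at most
$$\sum_{j=1}^{2k}\Big[\frac{eM}j\Big(\frac j{2ek}\Big)^{\gamma d}\Big]^j\le\sum_{j\ge1}\Big(\frac{eD}2e^{-\gamma d}\Big)^j<1.$$
So we can fix a matrix in which any $j\le2k$ columns meet at least $(1-\gamma)dj$ rows. Its kernel has dimension at least $n$. Take $n$ independent kernel vectors as the rows of $[z_1\ \cdots\ z_M]$. Then the $z_v$ belonging to any row of the binary matrix sum to zero.

Relabel so that $a_v=\|z_v\|$ is nonincreasing. In each row meeting $\{1,\dots,k\}$, the first $a_v$ is at most the sum of the others. Summing over these rows gives
$$\sum_{v\le k}(d-2\nu_v)a_v\le\sum_{v>k}\nu'_va_v,$$
where $\nu_v$ counts the rows that $v$ shares with an earlier column, and $\nu'_v$ those it shares with $\{1,\dots,k\}$.

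Expansion gives $\sum_{v\le j}\nu_v\le\gamma dj$ for $j\le k$. Summation by parts yields $\sum_{v\le k}\nu_va_v\le\gamma d\sum_{v\le k}a_v$. Now split the indices into consecutive groups of size $k$. On each group after the first, expansion gives $\sum\nu'_v\le2\gamma dk$, and every $a_v$ is at most the mean of the preceding group. Therefore $(1-2\gamma)\sum_{v\le k}a_v\le2\gamma\sum_va_v$, which implies the claim. ∎

**Theorem 3.** *For every $h\in(0,1/5)$ there is $C(h)$ with the following property. For all $n\ge1$ and $N\ge C(h)n$ there is a rank-$n$ matrix $X\in\mathbb R^{n\times N}$ such that*
$$\varphi(\Lambda X_I)\le\Big(\frac12-\frac h8\Big)\varphi(\Lambda X) \tag{18}$$
*for every $m$, every norm on $\mathbb R^m$, every $\Lambda\in\mathbb R^{m\times n}$ and every $I$ with $|I|\le(\rho-h)N$.*

*Proof.* Let $\varepsilon=h/64$. Fix $\alpha<2$ for which Theorem 2 holds with $\varepsilon$ in place of $h$. Since $1-1/\alpha<1/2$, we can choose $D$ so large that $\gamma\le1/4$ and
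$$\delta:=8\kappa_\alpha\gamma D^{1-1/\alpha}\le(\varepsilon/44)^4.$$
Take $\Sigma$ from F5 and $(z_v)$ from Lemma 4. Consider the random vector
$$x=\sum_{v\in\sigma}\zeta_vz_v,$$
where $\sigma$ is uniform on $\Sigma$ and independent of $(\zeta_v)$.

*Step 1: the inequality for $x$.* Fix a norm and $\Lambda\ne0$. Put $Z=\|\Lambda x\|$, $\mu=\mathbb EZ$ and $a_v=\|\Lambda z_v\|$. Let $\bar a>0$ be the mean of the $a_v$. By (11) and Hölder's inequality,
$$\mu\ge D^{1/\alpha-1}\,\mathbb E\sum_{v\in\sigma}a_v=D^{1/\alpha}\bar a.$$
Let $a^*$ be the $k$th largest $a_v$, where $k=M/D$. Each vertex lies in $\sigma$ with probability $1/k$, so Lemma 4 gives
$$\mathbb E\max_{v\in\sigma}a_v\le a^*+\frac1k\sum_v(a_v-a^*)_+\le4\gamma D\bar a.$$
By Lemma 1 and (4), for every $\tau\ge0$,
$$\operatorname{Var}\sqrt{\mathbb E[\max(Z,\tau)\mid\sigma]}\le2\kappa_\alpha\,\mathbb E\max_{v\in\sigma}a_v\le\delta\mu.$$
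Apply Theorem 2 given $\sigma$, and then Lemma 2. This yields $L_\rho(Z)\le(\frac12+2\varepsilon)\mu$.

*Step 2: discretization.* Couple $\zeta$ with a variable $\hat\zeta$, uniform on a finite list, such that $\mathbb E|\zeta-\hat\zeta|\le\varepsilon/D$. The list depends only on $h$. Let $X_0$ have one column $\sum_{v\in\sigma}\hat\zeta_vz_v$ for each $\sigma\in\Sigma$ and each choice of the $D$ coefficients from the list. It has $N_0=O_h(n)$ columns, and it depends neither on $\Lambda$ nor on the norm.

Let $\hat Z$ be the norm of a uniformly chosen column of $\Lambda X_0$. Under the coupling, $\mathbb E|Z-\hat Z|\le\varepsilon\bar a\le\varepsilon\mu$. In particular $\Lambda X_0\ne0$, so $X_0$ has rank $n$. Moreover,
$$L_\rho(\hat Z)\le\frac{1/2+3\varepsilon}{1-\varepsilon}\,\mathbb E\hat Z\le\Big(\frac12+\frac h{16}\Big)\mathbb E\hat Z.$$
Concavity of $q\mapsto L_q$ now gives
$$L_{\rho-h/2}(\hat Z)\le L_\rho(\hat Z)-\frac h2\big(\mathbb E\hat Z-L_\rho(\hat Z)\big)\le\Big(\frac12-\frac h8\Big)\mathbb E\hat Z.$$

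*Step 3: arbitrary length.* For $N\ge N_0/h$, concatenate $\lfloor N/N_0\rfloor$ copies of $X_0$ and complete with zero columns. The copies occupy $N'\ge(1-h)N$ columns and have the same empirical distribution as $X_0$. Since $(\rho-h)N\le(\rho-h/2)N'$, inequality (18) follows. ∎

## V. Discussions on some special cases

### A. Nearly linear sample size

**Corollary 1.** *If $n\to\infty$, $N/n\to\infty$ and $\log N/\log n\to1$, then $\Pi(n,N)/N\to\rho$.*

*Proof.* Theorem 3 gives the lower bound. For each fixed $\alpha>2$ we have $N=o(n^{\alpha/2})$, so Theorem 1 bounds the upper limit by $\rho_\alpha$. Let $\alpha\downarrow2$. ∎

By Proposition 1, the best norm-independent guarantee thus exceeds every value of $T(\xi(X))$ by a factor of order at least $\sqrt n$. On the other hand, Gaussian regressors reach $0.239$ in this regime for one output [3], and hence for the Euclidean norm with any number of outputs. The gap between $0.239$ and $\rho$ is a cost of requiring all norms and all output dimensions, and no choice of regressors removes it.

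### B. Dense noise

**Corollary 2.** *Let $X$ be as in Theorem 3. Suppose that the set $I$ of nonzero columns of $F$ in (1) satisfies $|I|\le(\rho-h)N$. Then, for every estimator (2) and every $A^\star\in\Psi(Y,X)$,*
$$\varphi\big((A^\star-A^o)X\big)\le\frac8h\,\varphi(E_{I^c}).$$

*Proof.* Put $\Lambda=A^\star-A^o$. As in [1, Theorem 3], optimality and the triangle inequality give $\varphi(\Lambda X_{I^c})-\varphi(\Lambda X_I)\le2\varphi(E_{I^c})$. By (18), the left side is at least $\frac h4\varphi(\Lambda X)$. ∎

The constant $8/h$ does not depend on $m$, $n$, $N$ or the norm.

## VI. Numerical illustrations

For $N=n^{\beta+o(1)}$ with $\beta\ge1$, Theorem 1 gives $\limsup\Pi(n,N)/N\le\rho_{2\beta}$. Evaluating the definition of $\rho_\alpha$ gives the following rounded values.

| $\beta$ | $1$ | $1.05$ | $1.1$ |
|---|---|---|---|
| $\rho_{2\beta}$ | $0.203$ | $0.220$ | $0.234$ |

Thus even $n^{1.1}$ samples do not suffice to reach the scalar threshold $0.239$ for all norms.

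## VII. Conclusions

For freely chosen regressors with $N/n\to\infty$ and $N=n^{1+o(1)}$, the largest proportion of outliers that all sum-of-norms estimators can correct tends to $\rho\approx0.2035$. Every smaller proportion is attainable with linearly many samples, together with a dimension-free bound on the effect of dense noise.

Theorem 3 is an existence result. One of its components is random, and the constant $C(h)$ given by the proof is far too large for practical use. We have not determined the optimal proportion for $N=n^\beta$ with $\beta>1$, nor for regressors generated by a dynamic system.
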